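# Path-norms with cancellations: an architecture-free generalization bound for modern networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work strengthens the path-norm generalization bound of Gonon, Brisebarre, Riccietti and Gribonval on their whole model: DAG ReLU networks with biases, skip connections and arbitrary order statistics. First, the $L^1$ path-norm is replaced by a *reduced path-norm*, in which paths of opposite signs partly cancel. It is never larger, and it is exponentially smaller in the depth at Gaussian initialization. Second, the architecture term $D\log(PK)$, which involves the depth, the number of pooling types and the kernel size, is replaced by $\log\log\min(D,n)$, where $n$ is the sample size. The bound is thus uniform over all architectures. It is optimal up to a constant unless both $D$ and $n$ are exponential in the input and output dimensions.

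## 1 Introduction

Norm-based generalization bounds aim to control a network through its weights rather than its size. The $L^1$ path-norm is well suited to this, since it is invariant under rescalings and bounds products of layer norms from below. Gonon et al. (2024) extended it to networks with pooling and skip connections, and proved the reference bound in that setting (Table 1).

Two losses remain in their bound. The path-norm adds all paths in absolute value, so it ignores the signs of the weights. The proof also pays for a union bound at every layer, so the depth and the kernel size enter the result. *This work reduces both losses.*

First, **we bound the generalization error by a smaller quantity than the path-norm.** Half of a ReLU is linear, since $\mathrm{ReLU}(h)=h/2+|h|/2$, and the linear halves can be summed with their signs. Combettes & Pesquet (2020) used this to bound Lipschitz constants. We show that an $L^1$ analogue on DAGs controls generalization at any width. Some functions have reduced path-norm below $2$ at depth $D$, while every pooling-free ReLU network computing them has path-norm at least $2^{D-1}$.

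Second, **we remove the dependence on the kernel size and the pooling types, and leave only a doubly logarithmic dependence on the depth.** Absolute values and maxima are the difficult cases, and we peel them along a dyadic timetable shared by all networks. Pooling neurons may now have biases.

**Table 1.** Bounds up to universal constants and the factor $LB/\sqrt n$, for an $L$-Lipschitz loss and inputs bounded by $B\ge1$. Logarithms are taken to be at least $1$. LFCN means layered fully-connected network, and $M$ is the largest number of pooling neurons on a path.

| | Architecture | Constraint | Bound |
|---|---|---|---|
| Neyshabur et al. (2015) | DAG, no pooling, $d_{\rm out}=1$ | path-norm $\le r$ | $2^Dr\sqrt{\log d_{\rm in}}$ |
| Barron & Klusowski (2019) | LFCN, $d_{\rm out}=1$ | path-norm $\le r$ | $r\sqrt{D+\log d_{\rm in}}$ |
| Gonon et al. (2024) | DAG with pooling | path-norm $\le r$ | $r\sqrt{D\log(PK)+\log(d_{\rm in}d_{\rm out})}$ |
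| Theorem 3.1 | DAG with pooling | path-norm $\le r$ | $r\sqrt{\log\log\min(M,n)+\log(d_{\rm in}d_{\rm out})}$ |
| Theorem 3.1 | DAG with pooling | **reduced** path-norm $\le r$ | $r\sqrt{\log\log\min(D,n)+\log(d_{\rm in}d_{\rm out})}$ |

**Paper structure.** Section 2 defines the reduced path-norm. Section 3 gives the bound and outlines its proof, and Section 4 evaluates the gain. Complete proofs are in Appendices A to D, and related works in Appendix E.

## 2 ReLU model and reduced path-norm

### 2.1 The model

We use the model of Gonon et al. (2024). Write $t_+=\max(t,0)$, and let $k\text{-pool}$ return the $k$-th largest of its arguments.

**Definition 2.1.** An architecture is a finite DAG with $d_{\rm in}$ sources (inputs) and $d_{\rm out}$ other vertices as sinks (outputs). Parameters $\theta$ consist of edge weights $\theta^{u\to v}$ and biases $b_v$. With $h_v=b_v+\sum_{u\to v}\theta^{u\to v}u(x)$, each non-input neuron $v$ computes one of
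$$h_v\ \text{(identity)},\qquad (h_v)_+\ \text{(ReLU)},\qquad b_v+k\text{-pool}\big((\theta^{u\to v}u(x))_{u\to v}\big)\ \text{(pooling)}.$$
Outputs are identity neurons, and $R_\theta(x)$ is the vector of their values.

The depth $D$ is the largest number of edges on a path, and $M\le D$ is the largest number of pooling neurons on a path. The largest in-degree of a pooling neuron is $K$, and $P$ counts the values of $k$ in use. The $L^1$ path-norm is $\|\Phi(\theta)\|_1=\sum_{v\text{ output}}\varphi_v$, where $\varphi_v=1$ on inputs and $\varphi_v=|b_v|+\sum_{u\to v}|\theta^{u\to v}|\varphi_u$ otherwise.

### 2.2 The reduced path-norm

Every neuron is a linear combination of the following *atoms*:

- the constant $1$, indexed by $0$, and the inputs;
- the function $|h_v|$, for each ReLU neuron $v$;
- the function $v-b_v$, for each pooling neuron $v$.

We compute the coefficients with their signs, and only then take absolute values.

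**Definition 2.2.** Let $(e_a)$ be the canonical basis indexed by atoms. In topological order, define coefficient vectors $T_v$ and atom weights $w_a$ as follows. Write $\|T\|_w=\sum_a|T_a|w_a$ and $H_v=b_ve_0+\sum_{u\to v}\theta^{u\to v}T_u$, and set $w_0=1$.

- Input: $T_v=e_v$ and $w_v=1$.
- Identity: $T_v=H_v$.
- ReLU: $T_v=(H_v+e_v)/2$ and $w_v=\|H_v\|_w$.
- Pooling: $T_v=b_ve_0+e_v$ and $w_v=\sum_{u\to v}|\theta^{u\to v}|\,\|T_u\|_w$.

The **reduced path-norm** is $\|\theta\|_{\rm red}=\sum_{v\text{ output}}\|T_v\|_w$.

It takes $O(\#\text{edges}\times\#\text{neurons})$ operations to compute. Appendix A proves the next three properties.

**It never exceeds the path-norm.** We have $\|\theta\|_{\rm red}\le\|\Phi(\theta)\|_1$, and $\|\theta\|_{\rm red}$ is invariant under neuron-wise rescalings.

**It is exponentially smaller at initialization.** Consider an LFCN without biases, with hidden widths $d_1,\dots,d_{D-1}$. If the weights are independent centered Gaussians whose variance depends only on the layer, then
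$$\mathbb E\|\theta\|_{\rm red}\le\mathbb E\|\Phi(\theta)\|_1\prod_{j=1}^{D-1}\frac{1+\sqrt{\pi/(2d_j)}}2.\tag{1}$$

**The gain is not a matter of parameterization.** For every $D\ge2$, some ReLU network of depth $D$ with $\|\theta\|_{\rm red}<2$ has the following property. Any pooling-free network, of any size, that agrees with it on $[0,1]$ has path-norm at least $2^{D-1}$.

## 3 Generalization bound

### 3.1 Main result

**Definition 3.1.** Given a loss $\ell$ and a sample $\mathbf Z=(X_i,Y_i)_{i\le n}$ drawn iid from $\mu$, the generalization error of $\theta$ is
$$\mathrm{gen}(\theta,\mathbf Z)=\mathbb E_{(X,Y)\sim\mu}\,\ell(R_\theta(X),Y)-\frac1n\sum_{i=1}^n\ell(R_\theta(X_i),Y_i).$$

**Theorem 3.1.** *Consider any architecture as in Definition 2.1, with arbitrary biases. Assume that $\ell(\cdot,y)$ is $L$-Lipschitz for the Euclidean norm, for every $y$. Let $\sigma=(\mathbb E\max(n,\sum_i\|X_i\|_\infty^2))^{1/2}$. For every parameter set $\Theta$ and every estimator $\hat\theta(\mathbf Z)\in\Theta$,*
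$$\mathbb E\,\mathrm{gen}(\hat\theta(\mathbf Z),\mathbf Z)\le\frac{4\sigma}nL\,\min\Big\{C_\star(D)\sup_{\theta\in\Theta}\|\theta\|_{\rm red},\ \ C_\star(M)\sup_{\theta\in\Theta}\|\Phi(\theta)\|_1\Big\},$$
*where*
$$C_\star(m)=2\sqrt{\log(d_{\rm in}d_{\rm out})}+160\sqrt{\log\big(5+\log_2(1+\min(m,n))\big)}.$$

For null biases, Theorem 3.1 of Gonon et al. (2024) gives $\frac{4\sigma}nLC\sup_\Theta\|\Phi(\theta)\|_1$ with
$$C=\Big(D\log((3+2P)K)+\log\big(\tfrac{3+2P}{1+P}d_{\rm in}d_{\rm out}\big)\Big)^{1/2},$$
where $K=1$ if $P=0$. This constant is unbounded in each of $D$, $P$ and $K$, whereas $C_\star(m)\le C_\star(n)$ for every architecture. For ResNets $M=1$, so the second bound involves no depth at all.

**The bound is essentially optimal.** Appendix D gives a lower bound of order $r\sqrt{\log(d_{\rm in}d_{\rm out})/n}$ for LFCNs of any depth with both norms at most $r$, when $d_{\rm in}d_{\rm out}\ge2$ and $n\ge\log(d_{\rm in}d_{\rm out})$. Theorem 3.1 matches it up to a universal constant whenever $\min(D,n)\le\exp(d_{\rm in}d_{\rm out})$.

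*Sketch of proof.* **Known ingredients.** Symmetrization and vector contraction reduce the problem to a Rademacher complexity. Golowich et al. (2018) and Gonon et al. (2024) bound it by peeling, and pay at each step for the choice of a sign, an activation or a pooling argument.

**New ingredients.** We shift each neuron to make it nonnegative, and build it by elementary *moves*. The sizes of the moves sum to a multiple of the norm, because each is charged to a decrease in the range of a neuron.

A move of size zero does nothing. One contraction can therefore serve all networks at once, including those that need no move at that time. If moves are charged $1+\xi$ per unit of size, a round that allows size $\delta$ loses at most $\delta e^{-\xi^2/2}$.

ReLU moves can be cut into arbitrarily small ones, but absolute values and maxima cannot. We place those on a dyadic timetable of total size $O(\log\min(D,n))$, so $\xi^2$ of order $\log\log\min(D,n)$ suffices. The kernel size disappears because sorting pooling arguments by amplitude leads to running averages of independent variables. ∎

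### 3.2 The top-1 accuracy loss

The $\gamma$-margin loss is $2/\gamma$-Lipschitz and dominates the misclassification loss (Bartlett et al., 2017, Lemmas A.3 and A.4). Hence the probability of misclassifying a new point is at most the expected fraction of training points with margin at most $\gamma$, plus
$$\frac{8\sigma}{n\gamma}\,C_\star(D)\sup_{\theta\in\Theta}\|\theta\|_{\rm red}.$$

## 4 Orders of magnitude

Table 2 evaluates the formulas above. It is not an experiment on trained networks.

**Table 2.** LFCNs of width $512$ at Gaussian initialization, with ImageNet dimensions $d_{\rm in}=150528$ and $d_{\rm out}=1000$, and $n\ge D$.

| $D$ | 18 | 50 | 152 |
|---|---|---|---|
| $C$ | 6.3 | 8.7 | 13.7 |
| $C_\star(D)$ | 247 | 255 | 262 |
| Product in (1) | $1.9\cdot10^{-5}$ | $2.5\cdot10^{-14}$ | $1.2\cdot10^{-42}$ |
| Product in (1), times $C_\star(D)/C$ | $7.5\cdot10^{-4}$ | $7.3\cdot10^{-13}$ | $2.3\cdot10^{-41}$ |

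The constant $160$ is not optimized. The improvement from $C$ to $C_\star$ is asymptotic, and at these depths the numerical gain comes from the reduced path-norm.

## 5 Conclusion

**Contribution.** Generalization of DAG ReLU networks with order statistics is controlled by a quantity that can be exponentially smaller than the path-norm, with a prefactor bounded over all architectures.

**What remains open.** We do not know whether the $\log\log$ term is necessary. We have not measured how much cancellation survives training, and we do not claim non-vacuous bounds on ImageNet.

# Supplementary material

## A Basics of the reduced path-norm

**Comparison with the path-norm.** For identity and ReLU neurons, $\|T_v\|_w=\|H_v\|_w$. Thus every non-input neuron satisfies
$$\|T_v\|_w\le|b_v|+\sum_{u\to v}|\theta^{u\to v}|\,\|T_u\|_w,$$
and $\|T_v\|_w\le\varphi_v$ follows by induction.

**Invariance.** Multiply the bias and incoming weights of a hidden neuron $v$ by $\alpha>0$, and divide its outgoing weights by $\alpha$. If $v$ is an identity neuron, no later vector changes. Otherwise $w_v$ is multiplied by $\alpha$, and coordinate $v$ of every later vector is divided by $\alpha$. In both cases all later weighted norms are unchanged.

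**Proof of (1).** Let $W_1,\dots,W_D$ be the layers and $W_{j:i}=W_j\cdots W_i$. Absolute values are entrywise. The pre-activations satisfy
$$h^{(j)}=2^{-(j-1)}W_{j:1}x+\sum_{i=1}^{j-1}2^{-(j-i)}W_{j:i+1}|h^{(i)}|,$$
and these are the coefficients in Definition 2.2. Unrolling the recursion for $w$ gives
$$\|\theta\|_{\rm red}=2^{-(D-1)}\sum_{\{i_1<\dots<i_q\}\subseteq\{1,\dots,D-1\}}\mathbf 1^\top|W_{D:i_q+1}|\cdots|W_{i_2:i_1+1}|\,|W_{i_1:1}|\mathbf 1,$$
where the empty set contributes $\mathbf 1^\top|W_{D:1}|\mathbf 1$.

Let $s_j^2$ be the variance in layer $j$. An entry of $W_{j:i+1}$ is a centered Gaussian conditionally on the layers below $j$. By Jensen's inequality, its mean modulus is at most $\sqrt{2/\pi}\prod_{i<t\le j}s_t\prod_{i<t<j}\sqrt{d_t}$. The same entry of $|W_j|\cdots|W_{i+1}|$ has mean $(2/\pi)^{(j-i)/2}\prod_{i<t\le j}s_t\prod_{i<t<j}d_t$.

By independence of the blocks, the term indexed by a set $S$ has mean at most $\mathbb E\|\Phi(\theta)\|_1\prod_{t\notin S}\sqrt{\pi/(2d_t)}$. Summing over $S$ proves (1). ∎

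**Proof of the separation.** Let $f_0(x)=x$ and $f_j=|f_{j-1}-2^{-j}|$. Realize $f_j$ as the sum of two ReLUs with opposite pre-activations. Their linear halves cancel, so $f_{D-1}$ is realized at depth $D$ with reduced path-norm $1+\sum_{j=1}^{D-1}2^{-j}<2$.

The lower bound is an instance of the depth saturation of Nakhleh & Nowak (2026), and has a short direct proof. Let $g:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with successive slopes $s_1,\dots,s_N$. Let $\nu(g)$ be the total decrease along $(0,s_1,\dots,s_N,0)$, which equals the total increase. Then $\nu$ is a seminorm with $\nu(x)=1$ and $\nu(1)=0$.

The slope of $g_+$ can only drop at points where $g>0$, and there it drops as that of $g$ does. Each end slope of $g_+$ is either that of $g$ or zero. Hence $\nu(g_+)\le\nu(g)$, and by induction $\nu(R_\theta)\le\|\Phi(\theta)\|_1$ for pooling-free networks. Finally, the slope of $f_{D-1}$ increases by $2$ at $2^{D-2}$ points of $(0,1)$. ∎

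## B Concentration and contraction lemmas

Fix $\omega\in\mathbb R_{\ge0}^n$ with $\|\omega\|_2=1$. For independent uniform signs $\varepsilon_i$ and $f\in\mathbb R^n$, write
$$\varepsilon(f)=\sum_i\varepsilon_i\omega_if_i .$$
Let $\varepsilon^1,\varepsilon^2,\dots$ be independent copies of $\varepsilon$. In Appendices B and C, $\|\cdot\|$ is the sup-norm, operations on vectors are coordinatewise, and scalars are identified with constant vectors.

**Lemma B.1.** *Let $U=\sup(\varepsilon(f)-c)$ over a nonempty set of pairs $(f,c)$ with $\|f\|\le a$ and $c\ge0$. Then $\log\mathbb Ee^{y(U-\mathbb EU)}\le y^2a^2/2$ for all real $y$. Consequently, for $t\ge 0$,*
$$\mathbb P(U>\mathbb EU+t)\le e^{-t^2/(2a^2)},\qquad\operatorname{Var}U\le a^2,$$
*and $\mathbb P(U\le z)\ge1/2$ implies $\mathbb EU\le z+a$.*

*Proof.* Flipping $\varepsilon_i$ changes $U$ by at most $2a\omega_i$, so the bounded differences inequality applies (Boucheron et al., 2013, Theorem 6.2 and its proof). The last claim follows from Cantelli's inequality. ∎

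The next lemma is a version with offsets of the contractions of Ledoux & Talagrand (1991) and Gonon et al. (2024, Lemma D.1). The argument is that of Maurer (2016).

**Lemma B.2.** *Let $\psi:\mathbb R^K\to\mathbb R$ be $1$-Lipschitz for the sup-norm. For any nonempty family of tuples $(f^1,\dots,f^K,c)$ with uniformly bounded $f^j\in\mathbb R^n$ and $c\ge0$,*
$$\mathbb E\sup\big[\varepsilon(\psi(f^1,\dots,f^K))-c\big]\le\mathbb E\sup\Big[\sum_j\varepsilon^j(f^j)-c\Big].$$

*Proof.* Replace one coordinate $i$ at a time, conditionally on the other signs. Index the family by $t$, let $y(t)=(f^j_i(t))_j$, and collect all other terms in $g(t)$. Twice the expectation over $\varepsilon_i$ is
$$\sup_{t,t'}\big[\omega_i(\psi(y(t))-\psi(y(t')))+g(t)+g(t')\big].$$
Since $\max_j|z_j|\le\mathbb E|\sum_j\varepsilon_i^jz_j|$, this is at most
$$\mathbb E\sup_{t,t'}\Big[\omega_i\Big|\sum_j\varepsilon^j_i(y_j(t)-y_j(t'))\Big|+g(t)+g(t')\Big].$$
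Symmetry in $(t,t')$ removes the absolute value. What remains equals $2\,\mathbb E\sup_t[\omega_i\sum_j\varepsilon_i^jy_j(t)+g(t)]$. ∎

## C Peeling along a timetable

Fix $x^0,\dots,x^d\in[-1,1]^n$. An *expression* is a finite tree with a value $f\in\mathbb R^n$ and a weight $r$. It is built from the leaves $(x^u,1)$ by the operations
$$\Big(\sum_j\alpha_jf_j,\ \sum_j|\alpha_j|r_j\Big),\qquad(f_+,r),\qquad(|f|,r),\qquad\Big(k\text{-pool}(f_1,\dots,f_K),\ \sum_jr_j\Big),$$
with arbitrary $1\le k\le K$. Its *rank* is the largest number of absolute values and poolings on a branch. By induction, $\|f\|\le r$.

Fix an integer $m\ge0$ and set
$$\Delta=\min(m,n),\qquad\xi=\sqrt{2\log(5+\log_2(1+\Delta))}>1.79,$$
$$\kappa=\xi+6,\qquad\beta=\sqrt{2\log(16(d+1))},\qquad\Gamma=\beta+25\kappa.$$

**Theorem C.1.** *With probability at least $1/2$, every expression of rank at most $m$ satisfies $|\varepsilon(f)|\le\Gamma r$.*

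### C.1 Lists and programs

A *list* is a nonempty set $\mathcal S$ of pairs $(s,c)\in\mathbb R^n\times\mathbb R_{\ge0}$ that is closed under forming $(\sum_j\alpha_js_j,\sum_j|\alpha_j|c_j)$. It is *safe* if
$$\mathbb P\big(|\varepsilon(s)|\le c\text{ for all }(s,c)\in\mathcal S\big)\ge1/2.$$
For a safe list, let $\zeta=\sup\{\varepsilon(s)-c:(s,c)\in\mathcal S,\ \|s\|\le1\}$. Homogeneity and Lemma B.1 give
$$\varepsilon(s)-c\le\|s\|\,\zeta\ \text{ on }\mathcal S,\qquad\mathbb E\zeta\le1,\qquad\operatorname{Var}\zeta\le1.\tag{2}$$

A *program* $Q$ over $\mathcal S$ is a finite tree. Its leaves carry the zero vector, its binary nodes add their arguments, and each unary node performs one of the following *moves*. Here $(s,c)\in\mathcal S$, $s\ge0$ and $a\ge0$.

| Move | Effect on $f$ | Size | Fee | Kind |
|---|---|---|---|---|
| add | $f+s$ | $\lVert s\rVert$ | $c$ | soft |
| clip | $(f-a)_+$ | $a$ | $0$ | soft |
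| max | $\max(f,s)$ | $\lVert s\rVert$ | $c$ | hard |
| fold | $\lvert f-a\rvert$ | $a$ | $0$ | hard |

Let $f_Q$ be the value at the root, $|Q|$ the sum of all sizes, and $c(Q)$ the sum of all fees. Then $0\le f_Q\le|Q|$. Multiplying every $s,c,a$ by a positive number scales all three quantities. The *rank* of $Q$ is the largest number of hard moves on a branch, and its *price* is $c(Q)+\kappa|Q|$.

**Lemma C.1 (Timetable).** *Let $\mathcal S$ be safe. With probability at least $7/8$, every program over $\mathcal S$ of rank at most $m$ satisfies $|\varepsilon(f_Q)|\le c(Q)+\kappa|Q|$.*

*Proof.* Set $\lambda=1+\xi$ and $\eta=e^{-\xi^2/2}/\xi$. For a set $A$ of pairs $(f,c)$ with bounded $f\ge0$ and $c\ge0$, write $V(A)=\mathbb E\sup_A(\varepsilon(f)-c)$.

**Step 1: one round.** Fix a type of move and $\delta\ge0$. Form $A'$ by applying, to every pair of $A$, every move of this type of size at most $\delta$. The second coordinate is increased by the fee plus $\lambda$ times the size. Moves of size and fee zero fix nonnegative vectors, so $A\subseteq A'$. We claim that
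$$V(A')\le V(A)+\eta\delta.\tag{3}$$

For add moves, (2) gives $V(A')\le V(A)+\delta\,\mathbb E(\zeta-\lambda)_+$. For max moves, Lemma B.2 replaces $\varepsilon(\max(f,s))$ by $\varepsilon^1(f)+\varepsilon^2(s)$, and the same bound follows. For clip and fold moves, Lemma B.2 replaces the new value by $f-a$, so $V(A')\le V(A)+\delta\,\mathbb E(-\varepsilon(\mathbf 1)-\lambda)_+$.

By Lemma B.1, both expectations are at most $\int_\xi^\infty e^{-t^2/2}dt\le\eta$. This proves (3).

**Step 2: the timetable.** Let $J=\lceil\log_2(1+\Delta)\rceil$ and $\tau=2^{-J}$. Let $\delta_0\le\tau$ be a power of two, and call its positive multiples *grid times*. At a grid time $t$, let $\delta(t)$ be the largest of $1,\frac12,\dots,\tau$ of which $t$ is a multiple, or $0$ if there is none.

Start from $A_0=\{(0,0)\}$. At each grid time $t$:

1. perform an add round and a clip round, each with size bound $\delta_0$;
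2. perform a max round and a fold round, each with size bound $\delta(t)$;
3. take the convex hull, which does not change $V$.

For real $t\ge0$, let $A_t$ be the set obtained after all grid times up to $t$. These sets increase with $t$.

The $\delta(t)$ sum to $1+J/2$ over each interval $(i,i+1]$. Since $J+4\le e^{\xi^2/2}$, (3) gives
$$V(A_3)\le\eta\big(6+6(1+J/2)\big)=3\eta(J+4)\le3/\xi<1.7.\tag{4}$$

**Step 3: every program fits in the timetable.** For a program $Q$ with $|Q|\le1$, height $N$ and rank $\rho$, define
$$t(Q)=2|Q|+N\delta_0+\rho\tau\,\mathbb 1_{m\le n}.$$
We claim that $A_{t(Q)}$ contains a pair $(\tilde f,\tilde c)$ such that
$$\tilde c\le c(Q)+\lambda|Q|,\qquad\|\tilde f-f_Q\|\le\tau\,\mathbb 1_{m>n}.$$
If $|Q|=0$, take $(0,0)$. Otherwise we use induction on the height. Moves are $1$-Lipschitz in $f$, so performing the same move on $f$ and on its approximation does not increase the error.

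*The root is a sum of $Q_1$ and $Q_2$.* Discard a subprogram of size zero, whose value is zero. Rescale each remaining $Q_j$ to size $|Q|$. By induction the resulting pairs lie in $A_{t(Q)}$. Take their convex combination with weights $|Q_j|/|Q|$.

*The root is a soft move of size $a$, applied to $Q'$.* Omit it if $a=0$. Otherwise it is the composition of $\lceil a/\delta_0\rceil$ identical moves of size at most $\delta_0$, with the same total size and fee. The interval $(t(Q'),t(Q)]$ has length at least $a+\delta_0$, so it contains enough grid times.

*The root is a hard move of size $a$, applied to $Q'$, and $a>\tau$ or $m\le n$.* Let $\delta$ be the smallest of $1,\frac12,\dots,\tau$ with $\delta\ge a$. If $a>\tau$ then $\delta<2a$, and otherwise $\delta=\tau$. In both cases $(t(Q'),t(Q)]$ has length at least $\delta$. It therefore contains a multiple of $\delta$, at which time the move is allowed.

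*The root is a hard move of size $a\le\tau$, and $m>n$.* Then $f_Q=\max(g,z)$ with $0\le z\le\tau$, where $g=f_{Q'}$ for a max and $g=(f_{Q'}-a)_+$ for a fold. Omit the max, or replace the fold by a clip. This yields $\tilde g\ge0$ with $\|\tilde g-g\|\le\tau$, and
$$\|f_Q-\tilde g\|=\|\max(g,z)-\max(\tilde g,0)\|\le\tau.$$
The claim is proved.

**Step 4: conclusion.** Let $U=\sup(\varepsilon(f_Q)-c(Q))$ over programs with $|Q|=1$ and rank at most $m$. First restrict the height to at most $N$.

If $m\le n$, then $m\tau<1$. So in both regimes $t(Q)\le3$ once $\delta_0$ is small enough. If $m>n$, the approximation changes $\varepsilon(f_Q)$ by at most $\tau\sqrt n\le\sqrt n/(n+1)\le1/2$. By (4), and letting $N\to\infty$,
$$\mathbb EU\le1.7+\lambda+0.5=\xi+3.2.$$
Since $\|f_Q\|\le1$, Lemma B.1 gives $\mathbb P(U>\kappa)\le e^{-2.8^2/2}<1/16$. Apply this to $\varepsilon$ and $-\varepsilon$, then rescale. ∎

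### C.2 Order statistics

**Lemma C.2.** *Let $\mathcal S$ be safe. With probability at least $7/8$, for all $1\le k\le K$ and all $(s_j,c_j)\in\mathcal S$ with $s_j\ge0$,*
$$|\varepsilon(k\text{-pool}(s_1,\dots,s_K))|\le\sum_jc_j+\kappa\sum_j\|s_j\|.$$

*Proof.* Padding with $(0,0)$ shows that the event for a given $K$ decreases with $K$, so we may fix $K$. By symmetry and homogeneity, assume that the numbers $a_j=\|s_j\|$ are nonincreasing and sum to $1$. Let $U_k$ be the supremum of $\varepsilon(k\text{-pool}(s_1,\dots,s_K))-\sum_jc_j$ over such tuples.

Such a sequence $(a_j)$ is a convex combination of the uniform distributions on $\{1,\dots,q\}$, $q\le K$. With $\zeta_j$ independent copies of $\zeta$, Lemma B.2 and (2) give
$$\mathbb EU_k\le\mathbb E\sup_a\sum_ja_j\zeta_j=\mathbb E\max_{q\le K}\frac1q\sum_{j\le q}\zeta_j\le\mathbb E\zeta+2\sqrt{\operatorname{Var}\zeta}\le3.$$
Here we applied Doob's $L^2$ inequality to the centered running averages, which form a reverse martingale.

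Moreover, $0\le k\text{-pool}(s_1,\dots,s_K)\le a_k\le1/k$. As $\kappa\ge7$, Lemma B.1 gives $\mathbb P(U_k>\kappa)\le e^{-8k^2}$. The sum over $k$ and over both signs is below $1/8$. ∎

**Lemma C.3 (A closed safe list).** *There is a safe list $\mathcal S_\infty$ that contains:*

1. *$(x^u,\beta)$ for $0\le u\le d$;*
2. *$(\mathbf 1,\kappa)$;*
3. *$(f_Q,\ c(Q)+\kappa|Q|)$ for every program $Q$ over $\mathcal S_\infty$ of rank at most $m$;*
4. *$(k\text{-pool}(s_1,\dots,s_K),\ \sum_jc_j+\kappa\sum_j\|s_j\|)$ for all $(s_j,c_j)\in\mathcal S_\infty$ with $s_j\ge0$.*

*Proof.* Let $\mathcal S_0=\{(0,0)\}$. Let $\mathcal S_{g+1}$ be the smallest list containing these four families, built over $\mathcal S_g$. The construction is monotone, so the lists increase.

Suppose that $\mathcal S_g$ is safe. Each family violates $|\varepsilon(s)|\le c$ with probability at most $1/8$. This follows from Hoeffding's inequality for the first two, and from Lemmas C.1 and C.2 for the others. Linear combinations preserve these inequalities, so $\mathcal S_{g+1}$ is safe. Failure probabilities do not accumulate with $g$, since safety is proved afresh for the whole of $\mathcal S_{g+1}$.

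The union $\mathcal S_\infty$ is safe because the corresponding events decrease. Any program or pooling uses finitely many pairs, which all lie in some $\mathcal S_g$. ∎

### C.3 From expressions to programs

*Proof of Theorem C.1.* Write $g\preceq\pi$ if $g$ is the value of a program over $\mathcal S_\infty$ of price at most $\pi$. All programs below have rank at most $m$, so Lemma C.3 gives these rules:

- Prices add under nonnegative linear combinations.
- Clipping or folding by $a$ costs $\kappa a$. Adding a constant $a\ge0$ costs $2\kappa a$.
- *(Complement.)* If $g\preceq\pi$ and $g\le a$, then $a-g\preceq\pi+2\kappa a$, with rank zero. Indeed, $a-g$ is a single add move of fee at most $\pi+\kappa a$ and size at most $a$.

We show by induction that every expression of value $f$, weight $r$ and rank $\rho\le m$ admits $p,q\ge0$ with $-q\le f\le p$ and
$$f+q\preceq\Gamma r-\kappa(12p+10q),\qquad p-f\preceq\Gamma r-\kappa(10p+12q),\tag{5}$$
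through programs of rank at most $\rho$. Note that (5) is invariant under $(f,p,q)\mapsto(-f,q,p)$.

**Leaves.** Take $p=q=1$. Each of $1\pm x^u$ is one add move of fee $\beta+\kappa$ and size at most $2$. Its price is at most $\beta+3\kappa=\Gamma-22\kappa$.

**Linear combinations.** Property (5) is preserved by sign changes, nonnegative scalings and sums.

**ReLU.** Clipping $f+q$ by $q$ gives $f_+\preceq\Gamma r-12\kappa p$. By complement, $p-f_+\preceq\Gamma r-10\kappa p$. This is (5) with $(p,0)$.

**Absolute value.** By the invariance, assume $q\le p$, so that $|f|\le p$. Fold $f+q$ by $q$ and conclude as for the ReLU. The rank increases by one.

**Pooling.** Let $f=k\text{-pool}(f_1,\dots,f_K)$. The case $K=1$ is trivial, so let $K\ge2$ and $k'=K+1-k$. Since $-f=k'\text{-pool}(-f_1,\dots,-f_K)$, we may assume $k\le k'$, and then $k'\ge2$.

Let $p$ be the $k$-th largest $p_j$ and $q$ the $k$-th smallest $q_j$, so that $-q\le f\le p$. Put $\bar p=\sum_jp_j$ and $\bar q=\sum_jq_j$, and note that $\bar q\ge k'q$. With $g_j=(f_j+q)_+$,
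$$f+q=k\text{-pool}(g_1,\dots,g_K),\qquad\|g_j\|\le p_j+q.$$

For the $k'$ largest $q_j$, obtain $g_j$ by clipping $f_j+q_j$ by $q_j-q$. For the other $k-1$ indices, add the constant $q-q_j\le q$. The total price of the $g_j$ is then at most
$$\Gamma r-\kappa(12\bar p+10\bar q)+\kappa\big(\bar q-k'q+2(k-1)q\big).$$

It remains to pool them.

- *If $k\ge2$,* use item 4 of Lemma C.3 on all the $g_j$, then apply one add move to the zero vector. The extra price is at most $\kappa(\bar p+Kq+p+q)$. Here $\bar p+p\le3(\bar p-p)$, since $\bar p\ge2p$.
- *If $k=1$,* order the arguments so that $p_1=p$. Use item 4 to form $s=\max_{j\ge2}g_j$, then apply the move $\max(\cdot,s)$ to $g_1$. The extra price is at most $\kappa(2(\bar p-p)+Kq)$, and the rank increases by one.

In both cases the extra price is at most $\kappa(3(\bar p-p)+(K+1)q)$. Since $K+1=k+k'$ and $kq\le\bar q$,
$$\bar q-k'q+2(k-1)q+(K+1)q=\bar q+3kq-2q\le4\bar q-2q.$$
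Using $\bar p\ge p$ and $\bar q\ge2q$, we get
$$f+q\preceq\Gamma r-\kappa\big(12p+9(\bar p-p)+6\bar q+2q\big)\le\Gamma r-\kappa(12p+14q).$$
The complement with $a=p+q$ gives the second half of (5). This ends the induction.

Finally, by (5) and items 2 and 3 of Lemma C.3, $\mathcal S_\infty$ contains a pair $(f,c)$ with $c\le\Gamma r$ for every expression of rank at most $m$. The theorem follows because $\mathcal S_\infty$ is safe. ∎

## D Derivation of the generalization bound

*Proof of Theorem 3.1.* Apply symmetrization (Shalev-Shwartz & Ben-David, 2014, Theorem 26.3), then the vector contraction inequality for Euclidean $L$-Lipschitz functions (Maurer, 2016):
$$\mathbb E\,\mathrm{gen}\le\frac2n\mathbb E\sup_{\theta\in\Theta}\sum_i\varepsilon_i\ell(R_\theta(X_i),Y_i)\le\frac{2\sqrt2L}n\mathbb E\sup_{\theta\in\Theta}\sum_{i,v}\varepsilon_i^vR_\theta(X_i)_v.\tag{6}$$

Condition on the sample. Let $B_i=\max(1,\|X_i\|_\infty)$ and $\omega=B/\|B\|_2$. Take $d=d_{\rm in}$, $x_i^0=1/B_i$ and $x_i^u=X_{i,u}/B_i$. All operations are positively homogeneous, so the vector $f_v=(R_\theta(X_i)_v/B_i)_i$ is the value of an expression in two ways:

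- Unfolding the DAG into a tree gives weight $\varphi_v$ and rank at most $M$.
- By induction on Definition 2.2, each atom $a$ is an expression of weight $w_a$. Hence $f_v$ is an expression of weight $\|T_v\|_w$. Nested atoms lie on a common path of the DAG, so the rank is at most $D$.

Accordingly, let $(m,r)$ be either $(M,\sup_\Theta\|\Phi(\theta)\|_1)$ or $(D,\sup_\Theta\|\theta\|_{\rm red})$. Let $U(\varepsilon)\ge0$ be the supremum of $\varepsilon(f)$ over expressions of weight at most $1$ and rank at most $m$. The last supremum in (6) is at most $\|B\|_2\,r\max_vU(\varepsilon^v)$.

Theorem C.1 and Lemma B.1 give $\mathbb EU\le\Gamma+1$. The sub-Gaussian maximal inequality then gives
$$\mathbb E\max_vU(\varepsilon^v)\le\beta+25\xi+151+\sqrt{2\log d_{\rm out}}\le2\sqrt{\log(d_{\rm in}d_{\rm out})}+25\xi+154\le C_\star(m).$$
We used $\beta\le\sqrt{2\log32}+\sqrt{2\log d_{\rm in}}$ and $25\sqrt2+154/\sqrt{\log5}<160$.

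Finally, $\|B\|_2^2\le2\max(n,\sum_i\|X_i\|_\infty^2)$, so $\mathbb E\|B\|_2\le\sqrt2\,\sigma$. Substituting in (6) proves both bounds. ∎

**Lower bound.** Let $X$ and $Y$ be independent and uniform on $\{0,1\}^{d_{\rm in}}$ and $\{0,1\}^{d_{\rm out}}$, so that $\sigma=\sqrt n$. The loss $\ell(\hat y,y)=\max_vy_v\hat y_v$ is $1$-Lipschitz. In any LFCN, a single path realizes $x\mapsto rx_ue_v$ with both norms at most $r$.

Minimizing the training loss over these predictors gives the expected generalization error
$$r\,\mathbb E\max_{u,v}\Big(\frac14-\frac1n\sum_iX_{i,u}Y_{i,v}\Big).$$
Let $d'=\max(d_{\rm in},d_{\rm out})$. Averaging over $X$ or $Y$ inside the maximum bounds this from below by $\frac r{4n}\mathbb E\max_{j\le d'}\sum_i\varepsilon_i^j$. For $n\ge\log d'$, the expected maximum of $d'$ independent sums of $n$ signs is classically at least a universal constant times $\sqrt{n\log d'}$. This gives the claimed order. ∎

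## E Related works

**Path-norm bounds.** The closest result is that of Gonon et al. (2024), whose model and reduction (6) we use. The convex rescaling in Lemma C.1 follows the normalizations of Neyshabur et al. (2015) and Barron & Klusowski (2019). Nakhleh & Nowak (2026) cover many univariate activations and keep a factor $\sqrt D$. E et al. (2019) remove the explicit depth for residual networks, but weight each path by $3$ per activation.

**Cancellations.** The subset formula in Appendix A is an entrywise $L^1$ counterpart of the Lipschitz constant of Combettes & Pesquet (2020, Proposition 4.3(iv)). The idea of splitting the ReLU is theirs. A Lipschitz bound alone gives rates that deteriorate with the input dimension, so it does not imply Theorem 3.1.

**Other routes to depth independence.** Golowich et al. (2018) remove the depth under additional assumptions, at a slower rate in $n$. Sellke (2023) applies bounded differences between peeling stages, as we do between lists, and gains when operator norms are smaller than Frobenius norms. Shamir (2026) charges compression errors to the norm lost by each layer, a telescoping idea related to (5). His bound and that of Bartlett et al. (2017) use spectral norms, and can be smaller than ours on dense layered networks. The former has rate $n^{-1/4}$ up to logarithms, and the latter involves norms that can grow with the width. Our timetable resembles the universal restart sequence of Luby et al. (1993).
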